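# Client Drift Reduces the Sample Complexity of Federated Minimax Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Gao (2025) solve federated nonconvex–PL minimax problems with local normalized or Muon steps, and choose local learning rates so small that the clients barely move. We ask whether this movement can be useful. We show that it compensates for the lag of the server momentum, and we determine how many samples it saves. Let $\ell$ be the length of a client's path in one round, and let the noise have a finite $s$-th moment, $s\in(1,2]$. If the global objective has a Lipschitz Hessian, then for $\epsilon\lesssim\ell\lesssim\sqrt\epsilon$ the best tuning of their scheme needs $\Theta(\ell^{-1}\epsilon^{-1-s/(s-1)})$ samples. The upper bound uses a floor in the normalization and allows arbitrary heterogeneity. The lower bound holds for every tuning, already on quadratics. The longest paths give the optimal rate $O((TNp)^{-\frac{2(s-1)}{5s-3}})$, whereas without drift the scheme cannot beat $(TNp)^{-\frac{s-1}{3s-2}}$.

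## 1 Introduction

We consider the federated minimax problem

$$\min_x\max_y\ f(x,y)=\frac1N\sum_{n=1}^N f^{(n)}(x,y),\tag{1}$$

where $f$ is nonconvex in $x$ and satisfies the Polyak–Łojasiewicz (PL) condition in $y$. Client $n$ observes stochastic gradients of $f^{(n)}$ whose variance may be infinite. The goal is a small gradient of $\Phi(x)=\max_y f(x,y)$.

Zhang and Gao (2025) proposed Fed-NSGDA-M and FedMuon-DA for this problem. In each of $T$ rounds, every client takes $p$ normalized or orthonormalized steps along a corrected copy of the server momentum. They obtain the rate $O((TNp)^{-\frac{s-1}{2s}})$ without a heterogeneity bound. For local learning rates $\eta_x,\eta_y$, we call

$$\ell=(p-1)\max\{\eta_x,\eta_y\}$$

the *drift*. It enters their bound only as an error proportional to $\ell$, so the bound is best when the clients do not move.

Their analysis also pays for *lag*. With momentum parameter $\beta$ and global learning rate $\gamma$, the server momentum averages gradients taken about $\gamma/\beta$ behind the current model. The clients follow that momentum, so they take their gradients ahead of the model. These two errors point in opposite directions, which suggests a question: **Can client drift compensate for momentum lag, and how many samples does it save?**

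### 1.1 Our Contributions

- We show that a drift of at least twice the lag removes the first-order effect of both errors. With a floor in the normalization and a Lipschitz Hessian for the average $f$ alone, the sample complexity is $O(\epsilon^{-\frac{5s-3}{2(s-1)}})$, which is $O(\epsilon^{-3.5})$ at $s=2$. This exponent is optimal. To our knowledge, it is the first below $\frac{3s-2}{s-1}$ for (1) that needs neither smooth sample functions nor Hessian queries.
- We prove a matching lower bound at every intermediate drift, for all learning rates, momentum parameters and floors. The sample complexity of the scheme is therefore inversely proportional to its drift.
- For Fed-NSGDA-M and FedMuon-DA with no floor, we obtain the same exponent at an averaged model when the clients' Hessians are similar. A two-client example shows that this condition cannot be dropped.

## 2 Related Work

### 2.1 Heavy-Tailed Minimax Optimization

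For smooth minimization, normalization attains the optimal complexity $\epsilon^{-\frac{3s-2}{s-1}}$ (Hübler et al., 2025; Liu and Zhou, 2025). Zhu et al. (2026) obtain this exponent for strongly concave duals, and report that a clipped method of Ha obtains it under the PL condition. It is the best exponent we know for (1) under Assumptions 3.1–3.3 below. Going below it requires more structure, which here is a Lipschitz Hessian of $f$.

### 2.2 Gradient Transport

Correcting momentum by querying an extrapolated point is due to Arnold et al. (2019). Cutkosky and Mehta (2020, 2021) combined it with normalization and obtained the exponents $3.5$ and $\frac{5s-3}{2(s-1)}$ for single-machine minimization. Their work is the closest to our upper bound. See also He et al. (2025) for higher-order smoothness, and Zhang and Lin (2026) for spectral updates under heavy tails. Kim et al. (2024) and Lan et al. (2025) add explicit look-ahead steps to federated methods.

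We also use the fact that an average of nearby gradients approximates the gradient at the average point, as do Fang et al. (2019) and Ahn and Cutkosky (2024). Our setting has no extrapolation step. The query points lie on noisy, client-dependent paths, and their displacement need not equal the lag.

### 2.3 Local Steps

The scheme of Zhang and Gao combines control variates (Karimireddy et al., 2020) with local normalized momentum, as Yan et al. (2025) did for minimization. Local steps are known to generate Hessian–vector terms (Nichol et al., 2018) and to save communication (Karimireddy et al., 2020; Mishchenko et al., 2022). The saving we prove is in the total number of samples. Our lower bound is related to that of Drori and Shamir (2020), who showed that the iterates of SGD do not benefit from a Lipschitz Hessian.

## 3 Algorithm

### 3.1 Assumptions

Write $z=(x,y)$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. The first three assumptions are those of Zhang and Gao.

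**Assumption 3.1 (Smoothness).** Each $\nabla f^{(n)}$ is $L$-Lipschitz.

**Assumption 3.2 (PL condition).** The maximum defining $\Phi(x)$ is attained, $\Phi^*=\inf\Phi>-\infty$, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for some $0<\mu\le L$.

**Assumption 3.3 (Heavy-tailed noise).** Samples are independent, stochastic gradients are unbiased, and $\mathbb E\|\nabla f^{(n)}(z;\xi)-\nabla f^{(n)}(z)\|^s\le\sigma^s$ for some $s\in(1,2]$.

**Assumption 3.4 (Global Hessian).** $\nabla^2f$ exists and is $\rho$-Lipschitz in operator norm.

Assumption 3.4 concerns only the average objective. Let $\kappa=L/\mu$, and let $\Delta\ge 2\Phi(x_0)-f(z_0)-\Phi^*$. Let $\delta\le 2L$ be a common Lipschitz constant of the maps $\nabla f^{(n)}-\nabla f$. Such a constant always exists, and $\delta=0$ for identical clients.

### 3.2 Normalized and Muon Updates

We regard $x$ and $y$ as matrices whose smaller side is at most $r$. Vectors are single columns, with $r=1$. Write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. For a reduced SVD $U=O\Sigma Q^\top$ and a *floor* $\tau>0$, define

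$$\mathcal N_\tau(U)=O\min\{\Sigma/\tau,I\}Q^\top,\qquad \mathcal N_0(U)=OQ^\top,$$

with value $0$ at $U=0$. For a vector, $\mathcal N_\tau(u)=u/\max\{\|u\|,\tau\}$. For every $\tau\ge0$,

$$\|\mathcal N_\tau(U)\|_2\le1,\qquad\langle U,\mathcal N_\tau(U)\rangle\ge\|U\|_*-r\tau.\tag{2}$$

For $\tau>0$, $\mathcal N_\tau(U)$ is the projection of $U/\tau$ onto the spectral unit ball, so $\mathcal N_\tau$ is $1/\tau$-Lipschitz.

### 3.3 The Federated Scheme

**Algorithm 1** (Zhang and Gao, 2025). Initialize $g^{(n)}_{-1}$ as the mean of $p$ stochastic gradients of $f^{(n)}$ at $z_0$, and set $m_{-1}=g_{-1}=\frac1N\sum_ng^{(n)}_{-1}$. For $t=0,\dots,T-1$:

1. Client $n$ sets $z^{(n)}_{t,0}=z_t$. For $i=0,\dots,p-1$, it draws $G^{(n)}_{t,i}=\nabla f^{(n)}(z^{(n)}_{t,i};\xi^{(n)}_{t,i})$ and computes
$$m^{(n)}_{t,i}=(u^{(n)}_{t,i},v^{(n)}_{t,i})=(1-\beta)m_{t-1}+\beta\big(G^{(n)}_{t,i}+g_{t-1}-g^{(n)}_{t-1}\big),$$
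$$z^{(n)}_{t,i+1}=z^{(n)}_{t,i}+\big(-\eta_x\mathcal N_\tau(u^{(n)}_{t,i}),\ \eta_y\mathcal N_\tau(v^{(n)}_{t,i})\big).$$
2. The control variates and the server momentum become
$$g^{(n)}_t=\frac1p\sum_iG^{(n)}_{t,i},\qquad g_t=\frac1N\sum_ng^{(n)}_t,\qquad m_t=(u_t,v_t)=(1-\beta)m_{t-1}+\beta g_t.$$
3. The server sets
$$z_{t+1}=z_t+\frac1{Np}\sum_{n,i}\big(-\gamma_x\mathcal N_\tau(u^{(n)}_{t,i}),\ \gamma_y\mathcal N_\tau(v^{(n)}_{t,i})\big).$$

With $\tau=0$, this is Fed-NSGDA-M for vectors and FedMuon-DA for matrices. With $\tau>0$ and vectors, it is their experimental baseline FedSGDA-Clip, after rescaling the learning rates. We have fixed an initialization and use one $\beta\in(0,1]$ for both variables.

For the upper bounds, fix any $\theta\ge1$ and $p\ge3$, and set

$$K=24\theta\sqrt r\,\kappa,\qquad \eta_y=K\eta_x=\frac{\ell}{p-1},\qquad\gamma_y=K\gamma_x=\frac{\beta\ell}{2\theta}.\tag{3}$$

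The drift is then $2\theta$ times the lag $\gamma_y/\beta$. In formal statements, $\lesssim$ hides constants that depend only on $\theta$ and $r$. The bounds for vectors are thus dimension-free.

## 4 Convergence Analysis

Our analysis follows the *averaged local model*

$$w_0=z_0,\qquad w_{t+1}=(1-\beta)w_t+\frac\beta{Np}\sum_{n=1}^N\sum_{i=0}^{p-1}z^{(n)}_{t,i},$$

whose primal part we denote by $w^x_t$. Let $\ell_0=\min\{\sigma/L,\ \Delta/(\sigma+\sqrt{L\Delta})\}$, which does not depend on the target accuracy.

### 4.1 Convergence Rate with Drift

**Theorem 1.** *Suppose Assumptions 3.1–3.4 hold and $\epsilon/L\le\ell\le\min\{\sqrt{\epsilon/\rho},\ell_0\}$. Use (3) with*

$$\tau=\epsilon,\qquad\beta=\min\Big\{Np\Big(\frac\epsilon\sigma\Big)^{\frac s{s-1}},\ \frac{\epsilon^2}{L\ell\sigma}\Big\}.$$

*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|\lesssim\kappa\epsilon$ whenever*

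$$T\ge\max\Big\{\frac{\Delta}{Np\,\epsilon\,\ell}\Big(\frac\sigma\epsilon\Big)^{\frac s{s-1}},\ \frac{L\Delta\sigma}{\epsilon^3}\Big\}.$$

**Remark 4.1 (Convergence rate).** For small $\epsilon$, the choice $\ell=\sqrt{\epsilon/\rho}$ gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|=O\bigg(\frac{\kappa}{(TNp)^{\frac{2(s-1)}{5s-3}}}+\frac\kappa{T^{1/3}}\bigg).$$

For minimization with a Lipschitz Hessian, zero-respecting stochastic gradient methods need

$$\Omega\big(\min\{L\Delta\epsilon^{-2},\sqrt\rho\,\Delta\epsilon^{-3/2}\}(\sigma/\epsilon)^{\frac s{s-1}}\big)$$

samples for small $\epsilon$. This is Theorem 3.3 of Fradin et al. (2025) with the Hessian noise sent to infinity, extending Arjevani et al. (2020). Minimization is a special case of (1), so our exponent is optimal in this sense.

**Remark 4.2 (Communication complexity).** The speedup is linear up to $Np\asymp(\kappa/\epsilon)^{\frac{3-s}{2(s-1)}}$. At that point, accuracy $\epsilon$ takes $O((\kappa/\epsilon)^3)$ rounds for every $s$. The bound of Zhang and Gao is $O((\kappa/\epsilon)^{\frac{3s}{2(s-1)}})$.

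The next theorem covers Fed-NSGDA-M and FedMuon-DA with no floor.

**Theorem 2.** *Suppose Assumptions 3.1–3.4 hold, $\epsilon\le\sigma$, and $0<\ell\le\min\{\sqrt{\epsilon/\rho},\epsilon/\delta,\ell_0\}$. Use (3) with $\tau=0$ and $\beta=\min\{Np(\epsilon/\sigma)^{\frac s{s-1}},\epsilon/\sigma\}$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(w^x_t)\|\lesssim\kappa\epsilon$ whenever*

$$T\ge\frac{\Delta}{\epsilon\,\ell}\max\Big\{\frac1{Np}\Big(\frac\sigma\epsilon\Big)^{\frac s{s-1}},\ \frac\sigma\epsilon\Big\}.$$

When $\delta\le\sqrt{\rho\epsilon}$, this gives the optimal sample exponent in as few as $O(\epsilon^{-5/2})$ rounds. The restriction $\ell=O(\epsilon/\delta)$ is needed.

**Proposition 4.1.** *Let $\tau=0$, $N=2$, $p=3$, $\beta\le1/2$ and $0<\ell\le16$. There is a noiseless instance with $L=2$ and $\mu=\rho=\delta=1$ on which, under (3), both $|\Phi'(x_t)|$ and $|\Phi'(w^x_t)|$ converge to $\ell/16$.*

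**Sketch of the Proof of Theorems 1 and 2.** The momentum $m_{t-1}$ and the model $w_t$ average the gradients and their query points with the same weights. The curvature error in $m_{t-1}\approx\nabla f(w_t)$ is therefore of order $\rho\ell^2$.

The difficulty is to show that $w_t$ makes progress, since its increments mix current and stale directions. Under (3), the current directions outweigh the stale ones by a fixed margin, however the local paths turn (Lemma A.3). This needs no continuity of $\mathcal N_\tau$. When $\tau>0$, the server model is also close to a convex combination of past averaged models, and inherits their small gradients (Lemma A.7). These steps give our core lemma.

**Lemma 4.2.** *Under Assumptions 3.1–3.4 and (3), let $\chi=\min\{1,\beta(\sigma+L\ell)/\tau\}$, with $\chi=1$ if $\tau=0$, and let*

$$\mathcal E=\frac{\Delta}{\beta\ell T}+\rho\ell^2+\sigma\Big(\frac\beta{Np}\Big)^{1-\frac1s}+\beta(\sigma+L\ell)+\tau+\frac{\sigma+\sqrt{L\Delta}}{\beta T}.$$

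*Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(w^x_t)\|\lesssim\kappa(\mathcal E+\delta\ell\chi),\qquad\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|\lesssim\kappa(\mathcal E+L\ell\chi).$$

Appendix A contains the proofs.

### 4.2 Lower Bound for Every Tuning

We now drop (3). We use identical clients and scalar quadratics,

$$f^{(n)}(x,y)=\tfrac h2x^2-\tfrac L2y^2,\qquad0<h\le L,\qquad\tfrac h2x_0^2\le\Delta,\qquad y_0=0,\tag{4}$$

with additive i.i.d. noise in the $x$-gradient that satisfies Assumption 3.3. These instances have $\kappa=1$ and satisfy Assumption 3.4 for every $\rho$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix any $N,p,T\ge1$, $\beta\in(0,1]$, $\gamma_x,\gamma_y>0$ and $\eta_x,\eta_y,\tau\ge0$. Let $\bar\ell=\max\{\ell,\epsilon/L\}$, and suppose $\bar\ell\le c\Delta/\epsilon$ and $Np\le(c\sigma/\epsilon)^{\frac s{s-1}}$. If Algorithm 1 achieves $\frac1T\sum_{t<T}\mathbb E|\Phi'(x_t)|\le\epsilon$ on all instances (4), then*

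$$TNp\ge\frac{\Delta}{96\,\epsilon\,\bar\ell}\Big(\frac{c\sigma}\epsilon\Big)^{\frac s{s-1}}.$$

**Remark 4.3 (Value of drift).** Fix the problem constants, $N$ and $p\ge3$, and let $\epsilon\to0$. By Theorems 1 and 3, the best tuning with drift $\ell$ needs

$$\Theta\Big(\frac{\Delta}{\epsilon\,\ell}\Big(\frac\sigma\epsilon\Big)^{\frac s{s-1}}\Big)$$

samples, for all $\ell$ between $\epsilon/L$ and a constant multiple of $\sqrt{\epsilon/\rho}$. If $p=1$, or if $\ell=O(\epsilon/L)$, every tuning needs $\Omega(\epsilon^{-\frac{3s-2}{s-1}})$ samples. Local steps thus save a factor of order $\epsilon^{-1/2}$.

**Sketch of the Proof of Theorem 3.** A shallow quadratic forces the server to travel a distance of order $\Delta/\epsilon$. On a quadratic with $h\ell\le\epsilon$, drift changes the observed gradients by at most $\epsilon$. There, rare noise spikes keep the server from settling unless it draws about $(\sigma/\epsilon)^{s/(s-1)}$ samples per distance $\bar\ell$ traveled. Appendix B constructs the noise in three regimes of the momentum parameter.

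## 5 Conclusion

In the scheme of Zhang and Gao, client drift offsets momentum lag, and the sample complexity falls in proportion to the drift until the optimal exponent is reached. We do not claim optimality in $\kappa$, in $r$, or in communication. Theorem 3 concerns the server iterates of this scheme, which are the subject of their guarantee. It does not restrict post-processed outputs or methods with explicit extrapolation.

## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. NeurIPS, 2024.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.
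- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS, 2021.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.
- A. Fradin, A. Sadiev, L. Condat and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.
- C. He, Z. Lu, D. Sun and Z. Deng. Complexity of normalized stochastic first-order methods with momentum under heavy-tailed noise. Preprint, 2025.
- F. Hübler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. AISTATS, 2025.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
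- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML, 2020.
- G. Kim, J. Kim and B. Han. Communication-efficient federated learning with accelerated client gradient. CVPR, 2024.
- G. Lan et al. Asynchronous federated reinforcement learning with policy gradient updates. ICLR, 2025.
- Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. ICLR, 2025.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- M. Nouiehed et al. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
- W. Yan et al. Problem-parameter-free federated learning. ICLR, 2025.
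- J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- X. Zhang and H. Gao. Federated stochastic minimax optimization under heavy-tailed noises. arXiv:2511.04456, 2025.
- T. Zhu, Y. Xu and X. Ji. The role of gradient modification in heavy-tailed nonconvex stochastic min-max optimization. arXiv:2609.06064, 2026.

## A Appendix: Upper Bounds

Assumptions 3.1–3.4 and (3) are in force. Write $\gamma=\gamma_y$ and $\eta=\eta_y$, and define

$$D(u,v)=\big(-\mathcal N_\tau(u)/K,\ \mathcal N_\tau(v)\big),\qquad d^{(n)}_{t,i}=D(m^{(n)}_{t,i}),\qquad\bar d_t=\frac1{Np}\sum_{n,i}d^{(n)}_{t,i}.$$

A local step is $\eta d^{(n)}_{t,i}$, and a server step is $\gamma\bar d_t$. All directions lie in the symmetric convex set $\mathcal B=\{(x,y):\|x\|_2\le1/K,\ \|y\|_2\le1\}$, whose elements have norm at most $\sqrt{2r}$.

Treat the initialization as round $-1$, with all query points equal to $z_0$. For $-1\le k\le t$ and $i<p$,

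$$\|z^{(n)}_{k,i}-z_t\|\lesssim\ell+\gamma(t-k),\qquad\gamma\le\gamma/\beta\le\ell/2.\tag{5}$$

**Lemma A.1 (known facts).**

(a) (Liu and Zhou, 2025, with Jensen's inequality.) *Euclidean martingale differences $\nu_j$ satisfy $\mathbb E\|\sum_j\nu_j\|\le2\sqrt2(\sum_j\mathbb E\|\nu_j\|^s)^{1/s}$.*

(b) (Nouiehed et al., 2019; Karimi et al., 2016.) *$\nabla\Phi$ is $2\kappa L$-Lipschitz, and $\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|$.*

Set $S(z)=\|\nabla_xf(z)\|+\kappa\|\nabla_yf(z)\|$. By (b), $\|\nabla\Phi(x)\|\le S(x,y)$.

**Lemma A.2.** *Let $\bar o=\sum_j\lambda_jo_j$ be a convex combination. For any point $o$,*

$$\Big\|\sum_j\lambda_j\nabla f(o_j)-\nabla f(\bar o)\Big\|\le\frac\rho2\sum_j\lambda_j\|o_j-o\|^2.$$

*Proof.* Expand $\nabla f(o_j)$ at $\bar o$. The linear terms cancel, which proves the bound for $o=\bar o$. This choice minimizes the right side. ∎

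Let $\pi_i=\frac{2(p-1-i)}{p(p-1)}$ for $0\le i<p$, so that $\sum_i\pi_i=1$. Define

$$\tilde d_t=\frac1N\sum_{n,i}\pi_id^{(n)}_{t,i},\qquad q_t=\frac\beta\gamma(z_t-w_t).$$

**Lemma A.3.** *For all $t\ge0$, we have $w_{t+1}-w_t=\gamma(\theta\tilde d_t+q_t)$ and $q_t\in(\theta-\frac13)\mathcal B$.*

*Proof.* Step $i$ affects the $p-1-i$ later query points. The mean query point of round $t$ is therefore $z_t+\frac\ell2\tilde d_t$. Since $\beta\ell/2=\theta\gamma$, the first claim follows. It implies

$$q_{t+1}=(1-\beta)q_t+\beta(\bar d_t-\theta\tilde d_t),\qquad q_0=0.$$

For $p\ge3$,

$$\sum_i\Big|\frac1p-\theta\pi_i\Big|\le\theta-1+\sum_i\Big|\frac1p-\pi_i\Big|=\theta-1+\frac{\lfloor p^2/2\rfloor}{p(p-1)}\le\theta-\frac13.$$

Hence $\bar d_t-\theta\tilde d_t\in(\theta-\frac13)\mathcal B$, and induction finishes the proof. ∎

In particular, $\|w_{t+1}-w_t\|\lesssim\gamma$ and $\|z_t-w_t\|\lesssim\ell$.

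**Lemma A.4.** *Let $e_t=\frac1N\sum_{n,i}\pi_i\|m^{(n)}_{t,i}-\nabla f(w_t)\|$. Then*

$$\frac1T\sum_{t<T}S(w_t)\lesssim\kappa\Big(\frac\Delta{\gamma T}+L\gamma+\tau+\frac1T\sum_{t<T}e_t\Big).$$

*Proof.* By (2) and $\|\cdot\|_*\le\sqrt r\|\cdot\|$, any two matrices $G,U$ of the same shape satisfy

$$\langle G,\mathcal N_\tau(U)\rangle\ge\|G\|_*-2\sqrt r\|G-U\|-r\tau.$$

Write $w_{t+1}-w_t=(h_x,h_y)$ and $\nabla f(w_t)=(G_x,G_y)$, and let $E=\theta(2\sqrt r\,e_t+r\tau)$. Use Lemma A.3, applying the inequality above to $\tilde d_t$ and spectral–nuclear duality to $q_t$. This gives

$$\langle G_x,h_x\rangle\le-\frac\gamma K\Big(\frac{\|G_x\|_*}3-E\Big),\qquad\langle G_y,h_y\rangle\ge\gamma\Big(\frac{\|G_y\|_*}3-E\Big).$$

Also $\|h_x\|\le2\theta\sqrt r\gamma/K=\gamma/(12\kappa)$.

Let $\mathcal L(z)=2\Phi(x)-f(z)-\Phi^*$, so that $\mathcal L\ge0$ and $\mathcal L(w_0)\le\Delta$. By smoothness and Lemma A.1(b),

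$$\begin{aligned}\mathcal L(w_{t+1})-\mathcal L(w_t)&\le\langle G_x,h_x\rangle+2\kappa\|G_y\|\|h_x\|-\langle G_y,h_y\rangle+2\kappa L\|h_x\|^2+\tfrac L2\|w_{t+1}-w_t\|^2\\&\le-\frac\gamma{3K}\|G_x\|-\frac\gamma6\|G_y\|+2\gamma E+O(L\gamma^2).\end{aligned}$$

The first two terms sum to at most $-\frac\gamma{3K}S(w_t)$. Summing over $t$ proves the claim. ∎

Define the common momentum $\hat m_t=(1-\beta)m_{t-1}+\beta g_{t-1}$ and its direction $\hat d_t=D(\hat m_t)$.

**Lemma A.5.** *We have $\mathbb E\|m^{(n)}_{t,i}-\hat m_t\|\lesssim\beta(\sigma+L\ell)$ and $\mathbb E\|d^{(n)}_{t,i}-\hat d_t\|\lesssim\chi$.*

*Proof.* The first difference equals $\beta(G^{(n)}_{t,i}-g^{(n)}_{t-1})$. It compares stochastic gradients of the same function $f^{(n)}$, at points that are $O(\ell)$ apart by (5). Each noise term has expected norm at most $\sigma$. This proves the first bound. The second follows because $D$ is bounded, and is $1/\tau$-Lipschitz when $\tau>0$. ∎

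**Lemma A.6.** *For all $t\ge0$,*

$$\mathbb Ee_t\lesssim\frac{\sigma\big((1-\beta)^t+\beta^{1-1/s}\big)}{(Np)^{1-1/s}}+\rho\ell^2+\delta\ell\chi+\beta(\sigma+L\ell).$$

*Proof.* Let $\lambda_{-1}=(1-\beta)^t$, and $\lambda_k=\beta(1-\beta)^{t-1-k}$ for $0\le k<t$. Let $\mathcal A$ denote the average over $(k,n,i)$ with weights $\lambda_k/(Np)$. Then $m_{t-1}=\mathcal A[G^{(n)}_{k,i}]$ and $w_t=\mathcal A[z^{(n)}_{k,i}]$. Thus $m_{t-1}-\nabla f(w_t)=T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=\mathcal A\big[G^{(n)}_{k,i}-\nabla f^{(n)}(z^{(n)}_{k,i})\big],\\T_2&=\mathcal A\big[\nabla f(z^{(n)}_{k,i})\big]-\nabla f(w_t),\\T_3&=\mathcal A\big[(\nabla f^{(n)}-\nabla f)(z^{(n)}_{k,i})\big].\end{aligned}$$

The summands of $T_1$ are martingale differences in the lexicographic order of $(k,n,i)$. Since $\sum_{k\ge0}\lambda_k^s\le\beta^{s-1}$, Lemma A.1(a) gives the first term of the claim.

For $T_2$, the age $t-k$ under the weights $\lambda_k$ is a truncated geometric variable. Hence $\sum_k\lambda_k(t-k)^2\le2/\beta^2$. Lemma A.2 with $o=z_t$, together with (5), gives $\|T_2\|\lesssim\rho\ell^2$.

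For $T_3$, the sum $\sum_n(\nabla f^{(n)}-\nabla f)$ vanishes at any common point. So round $-1$ contributes nothing. For $k\ge0$, compare with the common point $z_k+i\eta\hat d_k$. By Lemma A.5,

$$\mathbb E\|z^{(n)}_{k,i}-z_k-i\eta\hat d_k\|\le\eta\sum_{j<i}\mathbb E\|d^{(n)}_{k,j}-\hat d_k\|\lesssim\ell\chi.$$

Therefore $\mathbb E\|T_3\|\lesssim\delta\ell\chi$.

Finally,

$$m^{(n)}_{t,i}-\nabla f(w_t)=(1-\beta)\big(m_{t-1}-\nabla f(w_t)\big)+\beta\big(g_{t-1}-\nabla f(w_t)\big)+\big(m^{(n)}_{t,i}-\hat m_t\big).$$

The query points of round $t-1$ are within $O(\ell)$ of $w_t$, so $\mathbb E\|g_{t-1}-\nabla f(w_t)\|\lesssim\sigma+L\ell$. Lemma A.5 bounds the last term. ∎

**Lemma A.7.** *We have*

$$\frac1T\sum_{t<T}\mathbb ES(z_t)\lesssim\frac1T\sum_{t<T}\mathbb ES(w_t)+\kappa\Big(\rho\ell^2+L\ell\chi+\frac{\sqrt{L\Delta}}{\beta T}\Big).$$

*Proof.* Define

$$\check w_0=w_0,\qquad\check w_{t+1}=\Big(1-\frac\beta\theta\Big)\check w_t+\frac\beta\theta w_t,\qquad\hat z_t=\frac1\theta w_t+\Big(1-\frac1\theta\Big)\check w_t.$$

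By Lemma A.3,

$$\hat z_{t+1}-\hat z_t=\frac1\theta(w_{t+1}-w_t)+\frac\beta\theta(w_t-\hat z_t)=\gamma\tilde d_t+\frac\beta\theta(z_t-\hat z_t).$$

It follows that

$$z_{t+1}-\hat z_{t+1}=\Big(1-\frac\beta\theta\Big)(z_t-\hat z_t)+\gamma(\bar d_t-\tilde d_t).$$

Both $\bar d_t$ and $\tilde d_t$ are convex combinations of local directions, so Lemma A.5 gives $\mathbb E\|\bar d_t-\tilde d_t\|\lesssim\chi$. Since $\hat z_0=z_0$, we get $\mathbb E\|z_t-\hat z_t\|\lesssim\ell\chi$. The function $S$ is $2\kappa L$-Lipschitz, so replacing $z_t$ by $\hat z_t$ costs $O(\kappa L\ell\chi)$.

Because $\theta\ge1$, unrolling the recursion writes $\hat z_t=\sum_{k\le t}\lambda_{t,k}w_k$ as a convex combination with $\sum_k\lambda_{t,k}(t-k)^2\le2\theta^2/\beta^2$. Also $\|w_k-w_t\|\lesssim\gamma(t-k)$. Lemma A.2 then yields

$$S(\hat z_t)\le\sum_k\lambda_{t,k}S(w_k)+O(\kappa\rho\ell^2).$$

We have $\sum_t\lambda_{t,k}\le1$ for $k\ge1$, and $\sum_t\lambda_{t,0}\le1+\theta/\beta$. Smoothness gives $\|\nabla_yf(z_0)\|^2\le2L\Delta$ and $\|\nabla\Phi(x_0)\|^2\le4\kappa L\Delta$, so $S(w_0)\lesssim\kappa\sqrt{L\Delta}$. Summing over $t$ proves the claim. ∎

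### A.1 Proof of Lemma 4.2 and Theorems 1 and 2

Insert Lemma A.6 into Lemma A.4, and use $\gamma=\beta\ell/(2\theta)$. This gives $\frac1T\sum_t\mathbb ES(w_t)\lesssim\kappa(\mathcal E+\delta\ell\chi)$, which implies the first bound of Lemma 4.2. Lemma A.7 and $\delta\le2L$ give the second.

In both theorems,

$$\beta\le\frac\epsilon\sigma\le1,\qquad\beta\le Np\Big(\frac\epsilon\sigma\Big)^{\frac s{s-1}},\qquad\beta T\ge\frac\Delta{\ell\epsilon},\qquad\rho\ell^2\le\epsilon.$$

Moreover, $\ell\le\ell_0$ gives $L\ell\le\sigma$ and $\ell(\sigma+\sqrt{L\Delta})\le\Delta$. Hence $\mathcal E\le7\epsilon$. In Theorem 1, $L\ell\chi\le2L\ell\beta\sigma/\epsilon\le2\epsilon$. In Theorem 2, $\delta\ell\chi\le\epsilon$. ∎

### A.2 Proof of Proposition 4.1

Here $\eta=\ell/2$. Start at $(1,0)$ and take

$$f^{(\pm)}(x,y)=\Phi(x)\pm xy-\tfrac12y^2,\qquad\Phi(x)=\tfrac\eta8\sqrt{1+x^2}.$$

Since $|\Phi''|,|\Phi'''|\le\eta/8\le1$, the stated constants are valid. By symmetry, the two clients have equal primal iterates and opposite dual iterates. Thus $y_t=v_t=0$, and the primal control variates cancel.

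Consider client $+$, and let bars denote averages over its three query points. Its dual momentum is

$$v_{t,i}=\beta\big[(x_{t,i}-\bar x_{t-1})-(y_{t,i}-\bar y_{t-1})\big].$$

In round $0$, we have $v_{0,0}=0$ and $v_{0,1}=-\beta\eta_x$. The dual query points are $0,0,-\eta$, so $\bar y_0=-\eta/3$.

Suppose $\bar y_{t-1}=-\eta/3$. For $i\le1$, (3) gives $|x_{t,i}-\bar x_{t-1}|\le2\eta_x+\gamma_x<\eta/3$. Hence $v_{t,0}<0<v_{t,1}$, and the dual query points are $0,-\eta,0$. By induction, $\bar y_t=-\eta/3$ for all $t$.

Each primal gradient is at most $\eta/8$, and each round's average is at most $\eta/8-\eta/3=-5\eta/24$. Thus $\limsup_tu_t\le-5\eta/24$. Since $\beta\le1/2$, all local primal momenta are eventually negative. Then $x_t\to\infty$ and $w^x_t\to\infty$, so both gradients tend to $\eta/8=\ell/16$. ∎

## B Appendix: Lower Bound

On the instances (4), the primal dynamics do not involve $y$. We always take $h\le\epsilon/\bar\ell$, except in one step that uses only the initial point. Notation in this appendix is local, and gradients and noise are measured in units of $\epsilon$. Define

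$$X_t=\frac{hx_t}\epsilon,\quad U_t=\frac{u_{t-1}}{\beta\epsilon},\quad U^{(n)}_{t,i}=\frac{u^{(n)}_{t,i}}{\beta\epsilon},\quad P=\frac\tau{\beta\epsilon},\quad\Gamma=\frac{h\gamma_x}\epsilon,\quad\phi(U)=\frac U{\max\{|U|,P\}},$$

with $\phi(0)=0$. Write $\operatorname{avg}$ for the average over $(n,i)$. The algorithm becomes

$$\begin{aligned}G^{(n)}_{t,i}&=X_t+\zeta^{(n)}_{t,i}+\xi^{(n)}_{t,i},&U^{(n)}_{t,i}&=(1-\beta)U_t+G^{(n)}_{t,i}+g_{t-1}-g^{(n)}_{t-1},\\U_{t+1}&=(1-\beta)U_t+g_t,&X_{t+1}&=X_t-\Gamma\operatorname{avg}\phi(U^{(n)}_{t,i}).\end{aligned}\tag{6}$$

Here $\xi$ is the noise and $\zeta$ is the effect of drift. Since $h\ell\le\epsilon$,

$$|\zeta^{(n)}_{t,i}|\le\max_j|\phi(U^{(n)}_{t,j})|\le1.\tag{7}$$

The function $\phi$ is odd, nondecreasing, and concave on $[0,\infty)$. Considering $E\le\nu$ and $E>\nu$ separately shows that, for $\nu>0$ and $E\ge0$,

$$U\ge\nu-E\quad\Longrightarrow\quad\phi(U)\ge\phi(\nu)(1-2E/\nu).\tag{8}$$

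Each noise law below equals a constant except for rare *spikes*. Call round $t$ *quiet* if rounds $t-1$ and $t$ contain no spike. In a quiet round, (6) and (7) give $|g_{t-1}-g^{(n)}_{t-1}|\le2$ and $|U^{(n)}_{t,i}-U_{t+1}|\le4$.

**Lemma B.1.** *Consider $2M$ consecutive quiet rounds. Suppose that $\varsigma U_{t+1}\ge\nu-E_t$ on these rounds, for a fixed sign $\varsigma$, some $\nu>0$, and numbers $E_t\ge0$ such that $E_t+4$ has mean at most $\nu/8$. Then $|X_t|$ has mean at least $\Gamma\phi(\nu)M/4$ on these rounds.*

*Proof.* For each $t$ in the first half, (8) gives

$$|X_t|+|X_{t+M}|\ge\varsigma(X_t-X_{t+M})\ge\Gamma\phi(\nu)\Big(M-\frac2\nu\cdot2M\cdot\frac\nu8\Big)=\frac{\Gamma\phi(\nu)M}2.$$

Sum over these $t$ and divide by $2M$. ∎

**Lemma B.2.** *There is an absolute constant $C$ with the following property. Suppose $x_0=0$, $\Gamma\phi(1/\beta)=1/J$ for an integer $J\ge1$, and $T\ge CJ$. Then some mean-zero noise with $\mathbb E|\xi|^s\le C^s(NpJ)^{s-1}$ gives $\frac1T\sum_{t<T}\mathbb E|X_t|>1$.*

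*Proof.* Let $A=10^7$ and $\bar\beta=\max\{\beta,1/P\}$, with $\bar\beta=\infty$ if $P=0$. The first two cases use the skewed noise

$$\xi=-b+\frac{bNp}\alpha\operatorname{Bernoulli}\Big(\frac\alpha{Np}\Big),\qquad\mathbb E\xi=0,\qquad\mathbb E|\xi|^s\le2b^s\Big(\frac{Np}\alpha\Big)^{s-1}.\tag{9}$$

A round contains a spike with probability at most $\alpha$.

**Case 1: $\beta T\le1/32$.** Here the initial error persists. Take $b=1$ and $\alpha=1/2$, which meet the moment bound. Suppose the conclusion fails.

Condition on round $-1$ having no spike, an event of probability at least $1/2$. Under this conditioning, $U_0=-1/\beta$ and $\sum_{t<T}\mathbb E|X_t|\le2T$. By (6),

$$U_{t+1}-U_0=(1-\beta)(U_t-U_0)+(g_t+1).$$

The variable $\xi+1$ is nonnegative with mean $1$. Hence $\mathbb E|G^{(n)}_{t,i}+1|\le\mathbb E|X_t|+2$ and $\mathbb E|g_{t-1}-g^{(n)}_{t-1}|\le4$. It follows that

$$\mathbb E|U^{(n)}_{t,i}-U_0|\le\sum_{k\le t}(\mathbb E|X_k|+2)+4\le8T.$$

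Applying (8) to $-U^{(n)}_{t,i}$ with $\nu=1/\beta$ gives

$$\mathbb E[X_{t+1}-X_t]\ge\frac{1-16\beta T}J\ge\frac1{2J}.$$

The mean of $\mathbb EX_t$ is then at least $(T-1)/(4J)>2$, a contradiction.

**Case 2: $\bar\beta J\ge(4A)^{-2}$.** Here the bias between spikes moves the server. Take $M=(4A)^2J$, $b=2000$ and $\alpha=1/(14M)$. The moment bound follows from (9). We show that $|X_t|$ has mean greater than $5$ on every block of $6M$ quiet rounds.

Suppose not, and number the rounds of the block from $0$. Define

$$V_0=U_0,\qquad V_{k+1}=(1-\beta)V_k-b,\qquad H=\min\{M,1/\beta\},\qquad\nu=bH/2.$$

Note that $\sum_{j<M}(1-\beta)^j\ge H/2$. If $V_{3M}\le0$, then $V_k\le-\nu$ for all $k\ge4M$. Otherwise $V_k\ge\nu$ for all $k\le2M$. Moreover,

$$\sum_{k<6M}|U_{k+1}-V_{k+1}|\le6H\sum_{k<6M}(|X_k|+1)\le216HM.$$

Since $108H+4\le\nu/8$, Lemma B.1 applies to the first or last third of the block, with $E_k=|U_{k+1}-V_{k+1}|$.

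Because $\bar\beta M\ge1$, we have $H\ge\min\{1/\beta,P\}$, and so $\Gamma\phi(\nu)\ge\Gamma\phi(1/\beta)=1/J$. The mean of $|X_t|$ on the block is therefore at least $M/(12J)>5$, a contradiction.

Each block is quiet with probability at least $1-(6M+1)\alpha\ge1/2$. Complete blocks cover at least half of the $T$ rounds. The overall expected mean thus exceeds $1$.

**Case 3: $\beta T>1/32$ and $a:=\sqrt{\bar\beta J}<1/(4A)$.** Here a spike starts a slowly decaying oscillation. We have $P>0$, and we set

$$\omega^2=\frac\Gamma P=\frac{\bar\beta}J.$$

Then $\beta\le\bar\beta=a\omega$, $\omega\le a$, and $\omega^2\le\bar\beta$.

Let $\xi=\pm4ANp/\omega$ with probability $\bar\beta/(2Np)$ each, and $\xi=0$ otherwise. Its moment is

$$\mathbb E|\xi|^s=(4A)^sa^{2-s}(NpJ)^{s-1},$$

as required. Put $Z_t=\omega U_t$ and $R_t=(X_t^2+Z_t^2)^{1/2}$. A spike in round $t$ adds $\pm4A$ to $Z_{t+1}$. We establish three deterministic facts.

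*(i) If round $t$ has no spike, round $t-1$ has at most one, and $R_t\ge2A$, then $R_{t+1}\ge A$.*

By (6),

$$\operatorname{avg}|\omega U^{(n)}_{t,i}|\le|Z_t|+\omega(|X_t|+3)+8A\le6R_t.$$

Since $|\phi(U)|\le|U|/P$, we get $|X_{t+1}-X_t|\le6\omega R_t$. Also $|Z_{t+1}-Z_t|\le3\omega R_t$. Hence $R_{t+1}\ge(1-9\omega)R_t\ge A$.

*(ii) If round $t$ is quiet and $A/2\le R_t\le2A$, then $R_{t+1}\ge(1-6\bar\beta)R_t$.*

Here $|\omega U^{(n)}_{t,i}-Z_t|\le\beta R_t+\omega(R_t+3)\le3\omega R_t$. Consequently,

$$|U^{(n)}_{t,i}|\le2R_t/\omega\le4Aa/\bar\beta\le P,$$

so all local steps are in the linear range of $\phi$. By (7), $\omega|\zeta^{(n)}_{t,i}|\le2R_t/P\le2\bar\beta R_t$. Therefore

$$|X_{t+1}-(X_t-\omega Z_t)|\le3\omega^2R_t\le3\bar\beta R_t,\qquad|Z_{t+1}-(Z_t+\omega X_t)|\le3\bar\beta R_t.$$

The vector $(X_t-\omega Z_t,\ Z_t+\omega X_t)$ has norm at least $R_t$, which proves (ii).

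*(iii) Let $M'=\lceil1/\omega\rceil$. On $2M'$ consecutive quiet rounds with $R_t\ge A/2$, the mean of $|X_t|$ exceeds $A/1024$.*

Suppose not. Then $|Z_t|\ge A/4$ in some round. Let $\nu\ge A/(4\omega)$ be the maximum of $|U_t|$ over these rounds and the next one. The total variation of $U_t$ over this range is at most

$$2M'\Big(\beta\nu+\frac A{1024}+1\Big)\le4a\nu+\frac\nu{32}\le\frac\nu{16}.$$

Since $4\le\nu/16$, Lemma B.1 applies with $E_t=\nu/16$. Using $A/(4\omega)\le P$, it gives a mean of at least $\omega^2\cdot\frac A{4\omega}\cdot\frac{M'}4\ge A/16$. This is a contradiction.

Now let $M=\lfloor1/(100\bar\beta)\rfloor$. Then $M\ge2M'$, $M\bar\beta\ge1/200$, and $3M\le T$. Consider the event that a given block of $3M$ rounds has exactly one spike, that it occurs in a round $k$ of the first third, and that its sign agrees with that of $(1-\beta)Z_k+\omega X_k$. The sign is independent of the past and of the spike locations. So this event has probability at least

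$$\tfrac12M\bar\beta(1-3M\bar\beta)\ge\tfrac1{500}.$$

On this event, $R_{k+1}\ge4A-\omega\ge2A$. By (i) and (ii),

$$R_{k+2+j}\ge(1-6\bar\beta)^jA\ge A/2\qquad(0\le j<M).$$

These $M$ rounds are quiet, and disjoint intervals of length $2M'$ cover at least half of them. By (iii), the mean of $|X_t|$ on the block is at least $A/(6\cdot1024)$. Complete blocks cover at least half of the $T$ rounds, so

$$\frac1T\sum_{t<T}\mathbb E|X_t|\ge\frac12\cdot\frac1{500}\cdot\frac A{6\cdot1024}>1.\qquad∎$$

### B.1 Proof of Theorem 3

Let $\bar\gamma=\gamma_x\min\{1,\epsilon/\tau\}$, with $\bar\gamma=\gamma_x$ if $\tau=0$. Then $\Gamma\phi(1/\beta)=h\bar\gamma/\epsilon$. With $C$ from Lemma B.2, choose $c\le1/8$ such that $\sqrt c+48c\le1/C$.

First take $h=L$ and $x_0=\sqrt{2\Delta/L}$. The term $t=0$ alone forces

$$T\ge\sqrt{2L\Delta}/\epsilon\ge c^{-1/2},\tag{10}$$

where we used $\epsilon/L\le\bar\ell\le c\Delta/\epsilon$.

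Next take no noise, $h=8\epsilon^2/\Delta\le\epsilon/\bar\ell$, and $x_0=\Delta/(2\epsilon)$, so that $X_0=4$. The control variates cancel. As long as $X_t$ has stayed in $[3,5]$, all observed gradients lie in $[2,6]$, and so do all $\beta U^{(n)}_{t,i}$. Each round then changes $X_t$ by at most $6h\bar\gamma/\epsilon$. The assumed guarantee forces $X_t$ to leave $[3,5]$, so

$$T\ge\frac{\Delta}{48\,\epsilon\,\bar\gamma}.\tag{11}$$

Finally, take $J=\lceil\bar\ell/\bar\gamma\rceil$, $h=\epsilon/(J\bar\gamma)\le\epsilon/\bar\ell$, and $x_0=0$. By (10) and (11),

$$J\le1+\bar\ell/\bar\gamma\le(\sqrt c+48c)T\le T/C.$$

Lemma B.2 supplies a noise law on which the guarantee fails. That law must therefore violate Assumption 3.3, which means $C^s(NpJ)^{s-1}>(\sigma/\epsilon)^s$. Since $c\le1/C$,

$$NpJ>(c\sigma/\epsilon)^{\frac s{s-1}}\ge Np.$$

Thus $J\ge2$, and hence $J\le2\bar\ell/\bar\gamma$. Combining this with (11) gives

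$$TNp\ge\frac{\Delta\,NpJ}{96\,\epsilon\,\bar\ell}\ge\frac\Delta{96\,\epsilon\,\bar\ell}\Big(\frac{c\sigma}\epsilon\Big)^{\frac s{s-1}}.\qquad∎$$
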